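# Trimmed Round Robin: The Trade-off between Welfare and Envy for Additive Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods to $n$ agents with nonnegative additive utilities and no capacity constraints. Maximizing welfare subject to envy-freeness up to one item (EF1) is hard to approximate within a polynomial factor. We show how this hardness fades as more envy is tolerated, measuring each agent's envy in units of her best item. For $1\le k\le\ln^2n$, a randomized polynomial-time algorithm returns an allocation with envy at most $k+1$ whose expected utilitarian welfare is at least $n^{-O(1/\sqrt k)}$ times that of the best EF1 allocation. Unless NP $\subseteq$ BPP, the order of this exponent is optimal for all $k$ up to a constant times $(\ln n/\ln\ln n)^2$. For fixed $\varepsilon$, envy $O(\log^2n)$ suffices for a ratio of $1-\varepsilon$. If every agent's proportional share is worth at least $C_\varepsilon\log^3n$ times her best item, the algorithm attains the ratio $1-\varepsilon$ with exact EF1.

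## 1 Introduction

A designer who allocates indivisible goods usually wants high total utility and little envy. For divisible goods, the best compromise is found by a linear program. For indivisible goods, the standard fairness requirement is *envy-freeness up to one item* (EF1), and optimizing welfare under it is intractable.

Aziz, Huang, Mattei and Segal-Halevi (2019) proposed to interpolate between the two goals. Their Constrained Round Robin algorithm meets a welfare target while following a round-robin order as closely as it can, and the designer lowers the target until the outcome is fair enough. This leaves two issues open. (1) The fairness guarantee applies when the target is met by all balanced allocations, and higher targets are evaluated only experimentally. (2) There is no bound on what *any* efficient algorithm could achieve between the extremes.

We therefore ask: *how much additional envy must an efficient algorithm tolerate in order to match the welfare of the best fair allocation?*

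**Our Contribution.** We consider goods with additive utilities, one copy of each item, and no capacities. An allocation has *envy at most $k$* if no agent envies another by more than $k$ times the value of her best item. We present *Trimmed Round Robin* (TRR), a randomized polynomial-time algorithm that rounds a fractional allocation $x$ and gives a guarantee to each agent separately.

- **The trade-off (Theorem 3).** For $1\le k\le\ln^2n$, TRR raises the envy of $x$ by at most $k$, and every agent keeps an $n^{-O(1/\sqrt k)}$ fraction of her utility in expectation. With $k=O(\varepsilon^{-5}\log^2(n/\varepsilon))$, she keeps a $1-\varepsilon$ fraction.
- **Exact EF1 (Theorem 2).** Suppose $x$ has envy at most one and gives every agent at least $C\varepsilon^{-5}\ln^3(n/\varepsilon)$ times her best item. Then TRR finds an EF1 allocation in which everyone keeps a $1-\varepsilon$ fraction of her utility. This gives an approximation scheme for maximum-welfare EF1 allocations under Borda utilities, once there are polylogarithmically many items per agent.
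- **Optimality (Theorem 1, Proposition 1).** Unless NP $\subseteq$ BPP, the exponent $\Theta(1/\sqrt k)$ is optimal for $k\le c(\ln n/\ln\ln n)^2$, even for normalized utilities. Hence the threshold $\log^2n$ is optimal up to powers of $\log\log n$. The same holds, unconditionally, for the threshold $\log^3n$ in Theorem 2.

By analogy with packing problems, one might expect a loss of $n^{\Theta(1/k)}$. The true loss is larger because errors compound. An agent who loses utility becomes more envious, and so forces a loss on others. We show that this can continue for about $\sqrt k$ steps, and that an algorithm can stop it there.

## 2 Related Work

Aziz et al. (2019) introduced necessary EF1, proved that maximizing welfare within EF1 is NP-hard for three agents, and gave a 2-approximation of Borda welfare. Barman et al. (2019) proved hardness of approximation within $m^{1-\varepsilon}$ for $m$ items. Barman, Bhaskar and Shah (2020) obtained ratios $O(n)$ in general and $O(\sqrt n)$ for normalized utilities.

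The closest work is by Bu et al. (2022). They give an approximation scheme for two agents and prove $n^{1/3-\varepsilon}$ hardness for normalized utilities. They also relax EF1 multiplicatively. This recovers the optimal welfare for constant $n$, but for general $n$ the problem stays polynomially inapproximable under any constant-factor relaxation. Our results show that an additive relaxation behaves very differently.

We compare with the best *fair* allocation because bounded envy may permit only about a $1/n$ fraction of the unconstrained optimum (Narayan, Suzuki and Vetta 2021). For divisible goods this benchmark is computed by linear programming (Cohler et al. 2011). Discrepancy methods can round fractional allocations, with errors of order $\sqrt n$ items (see Manurangsi and Suksompong 2022).

TRR uses several known ideas. It starts with randomized rounding (Raghavan and Thompson 1987) and ends with envy-cycle elimination (Lipton et al. 2004). Letting an agent switch to a minimal envied part of what is unallocated follows Chaudhury et al. (2021) and Arunachaleswaran et al. (2019). Trimming bundles and rematching them appears in Segal-Halevi, Hassidim and Aumann (2016) and in Caragiannis, Gravin and Huang (2019). Lemma 2 uses the usual EF1 argument for round robin. The counting in Lemma 3 resembles the standard proof that spare capacity gives short augmenting paths in bipartite matching.

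## 3 Setting

### Agents and Utilities

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m$ items. Agent $i$ has an additive utility $u_i:O\to\mathbb Q_{\ge0}$, and $\mu_i=\max_ou_i(o)$. Utilities are *normalized* if $u_i(O)=1$ for all $i$. They are *Borda* if each $u_i$ is a bijection onto $\{1,\dots,m\}$.

An *allocation* $p$ partitions $O$ into bundles $p(1),\dots,p(n)$. A *fractional allocation* $x$ has $x_i(o)\ge0$ and $\sum_ix_i(o)=1$. For $f:O\to\mathbb R$ we write $f(S)=\sum_{o\in S}f(o)$ and $f(x_i)=\sum_of(o)x_i(o)$.

### Fairness

A fractional or integral allocation has *envy at most $k$* if $u_i(x_j)\le u_i(x_i)+k\mu_i$ for all $i,j$. Rescaling an agent's utility does not affect this condition. The case $k=0$ is *envy-freeness*.

An allocation is *EF$k$* if the envy of any agent towards any bundle disappears after some at most $k$ items are removed from that bundle. EF$k$ implies envy at most $k$.

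An allocation is *necessarily EF1* (NEF1) if it is EF1 for all nonnegative utilities that induce the same rankings. It then satisfies $|p(j)\cap U|\le|p(i)\cap U|+1$ for every upper contour set $U=\{o:u_i(o)\ge\theta\}$, as one sees by taking utilities close to the indicator of $U$.

### Welfare

The *utilitarian welfare* of $p$ is $\sum_iu_i(p(i))$, and its *egalitarian welfare* is $\min_iu_i(p(i))$. Welfare means utilitarian welfare unless we say otherwise.

## 4 Combining Welfare and Fairness

We first establish the limits on efficient algorithms.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $k=k(n)$ be an integer, computable in time polynomial in $n$, with $1\le k\le c(\ln n/\ln\ln n)^2$ for large $n$. Given normalized utilities and a number $W$, it is NP-hard under randomized reductions to distinguish between:*

*(i) some envy-free allocation has welfare at least $W$;*

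*(ii) every allocation with envy at most $k$ has welfare less than $n^{-c/\sqrt k}\,W$.*

Throughout the proof, $n$ is sufficiently large. The hard instances have layers, and the envy of each layer restricts the next.

A *blueprint* specifies, for $t=0,\dots,h$, a set $O_t$ of $K_t$ items, an additive valuation $\varphi_t:O_t\to[0,1]$, and a *cap* $y_t$. For $t<h$ it also specifies a distribution $\mathcal D_t$ on nonempty subsets of $O_{t+1}$. The blueprint is *small* if every $K_t\le n^{1/50}$ and $\prod_{t=1}^h4K_t\le n^{1/8}$. It is *sound* if $\varphi_0(O_0)\le y_0$ and, for all $t<h$ and $B\subseteq O_{t+1}$,

$$\varphi_{t+1}(B)>y_{t+1}\quad\Longrightarrow\quad\Pr_{T\sim\mathcal D_t}\big[\,|B\cap T|>y_t+k\,\big]\ge n^{-1/10}.\tag{1}$$

A small blueprint defines a random instance as follows.

- Layer $h$ has $w_h=W=\lceil n^{1/5}\rceil$ agents, and layer $t<h$ has $w_t=4K_{t+1}w_{t+1}$ agents.
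- Each agent of layer $t$ has her own copy of $O_t$, called her *pool*, which she values according to $\varphi_t$.
- For each agent $i$ of layer $t<h$ and each agent $j$ of layer $t+1$, we independently draw a set $T_{ij}\sim\mathcal D_t$ inside the pool of $j$. Agent $i$ values each item of $T_{ij}$ at 1.
- The remaining agents, more than $n/2$ of them, are *fillers*. They value each item of a common set of *tokens* at 1. The number of tokens is a positive multiple of the number of fillers.

All other values are zero. We use these raw values when discussing envy, and normalized values when computing welfare.

**Lemma 1.** *For a small and sound blueprint, with probability at least $0.9$, every allocation with envy at most $k$ has welfare at most $W\big(y_h/\varphi_h(O_h)+9n^{-1/10}\big)$.*

*Proof.* Fix $t<h$ and a set $G$ of at least $w_t/2$ agents of layer $t$. Say that an agent $j$ of layer $t+1$ *escapes* $G$ if her pool has a subset $B$ with $\varphi_{t+1}(B)>y_{t+1}$ and $|B\cap T_{ij}|\le y_t+k$ for all $i\in G$. By (1) and $w_t\ge n^{1/5}$, this has probability at most

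$$2^{K_{t+1}}\exp(-n^{-1/10}w_t/2)\le n^{-1}\exp(-n^{-1/10}w_t/4).$$

These events are independent for different $j$. So the probability that at least $8n^{1/10}$ agents escape $G$ is at most $e^{-2w_t}$. There are at most $2^{w_t}$ sets $G$, and $h\le\ln n$. Hence, with probability at least $0.9$, fewer than $8n^{1/10}$ agents escape any such $G$ in any layer. Assume this holds.

Take an allocation with envy at most $k$. Call an agent of layer $t$ *rich* if the items she holds from her own pool are worth more than $y_t$ to her. We show by induction that each layer has at most $8n^{1/10}$ rich agents. Layer 0 has none.

Suppose the claim holds for layer $t<h$. At most $w_t/4$ of its agents are rich, and at most $w_{t+1}K_{t+1}=w_t/4$ hold an item from a pool of layer $t+1$. The others form a set $G$ of at least $w_t/2$ agents, each with utility at most $y_t$. Since all $\mu_i\le1$, every rich agent of layer $t+1$ escapes $G$. This completes the induction.

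Layer $h$ therefore contributes at most $Wy_h/\varphi_h(O_h)+8n^{1/10}$ to the welfare. An agent of layer $t<h$ has total raw value at least $w_{t+1}$, so her normalized item values are at most $1/w_{t+1}$. Her layer values at most $w_tK_t+w_{t+1}K_{t+1}$ items, and so contributes at most $5n^{1/25}$. The fillers contribute at most 1. These remaining contributions sum to less than $n^{1/10}$. ∎

*Proof of Theorem 1.* We use the following consequence of the PCP theorem (Arora et al. 1998) and the clause-by-clause reduction from 3SAT to monotone 1-in-3 SAT (Schaefer 1978). For some constant $\gamma\in(0,1/4]$, it is NP-hard to distinguish between two kinds of 3-uniform hypergraph. In a *yes*-instance, some vertex set meets every edge exactly once. In a *no*-instance, every vertex set fails to do so for at least a $\gamma$ fraction of the edges.

Given such a hypergraph, let $n$ be the 100th power of its size, and put

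$$\lambda=\ln n,\qquad v=\max\{10k,\lceil1600k^2/\lambda\rceil\},\qquad M=\lceil400/\gamma\rceil\,v^2 .$$

We build a blueprint that is sound for no-instances. Each layer also gets an integer *target* $E_t\ge2v$, which its agents will attain in yes-instances.

**The first two layers.** Let $O_0$ consist of $M$ items of value 1, and let $E_0=y_0=M$. Let $(O_1,F)$ be the disjoint union of $100M^2$ copies of the hypergraph, which is of the same kind as the original. Put $\varphi_1(o)=M\deg(o)/|F|\le1$, $E_1=M$ and $y_1=M-v$. A sample of $\mathcal D_0$ is the union of $M$ independent uniformly random edges.

We verify (1) for $t=0$ in a no-instance. Let $\varphi_1(B)>M-v$, and let $Z=|B\cap e|$ for a random edge $e$. Then $\mathbb EZ=\varphi_1(B)/M>1-v/M\ge1/2$. By deleting vertices from $B$ one at a time, we may also assume $\mathbb EZ\le3/2$. Since $\Pr[Z\ne1]\ge\gamma$, we have $\operatorname{Var}Z\ge\gamma/4$.

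A sum of $M$ independent copies of $Z$ thus has mean above $M-v$ and standard deviation at least $10v\ge100$. By the Berry–Esseen theorem and $|Z-\mathbb EZ|\le3$, it exceeds its mean by one standard deviation with probability at least $0.15-0.03$. It then exceeds $M+k$. The sampled edges are pairwise disjoint except with probability at most $0.005$, so (1) holds.

**Gradual steps.** Suppose the last layer has integer target and cap $(E,y)$, with $y\ge v$, $E-y\ge v$ and $2E\le n^{1/50}$. We can append a layer with any $(E',y')$ satisfying

$$E'\le2E\qquad\text{and}\qquad y'/E'\ge(y-2k)/E.\tag{2}$$

The new pool has $2E$ items of value $E'/(2E)$, and $T$ is a uniformly random subset of size $E$.

By (2), a set worth more than $y'$ contains a subset $B$ of exactly $2s$ items, where $s=y-2k$. Put $s'=E-s$ and $d=4k$, so that $s,s'\ge0.8v\ge2d$. Whenever $s\ge2d$,

$$\binom{2s}{s\pm d}\ge\frac{4^s}{2s+1}\Big(1-\frac ds\Big)^d\ge\frac{4^s}{2s+1}\,e^{-2d^2/s}.$$

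Therefore

$$\Pr\big[|B\cap T|=y+2k\big]=\frac{\binom{2s}{s+d}\binom{2s'}{s'-d}}{\binom{2E}{E}}\ge\frac{e^{-80k^2/v}}{(2E+1)^2}\ge n^{-1/10},$$

which gives (1). We use two kinds of gradual step:

- **A:** from $(E,E-v)$ to $(E',E'-v)$, where $E'=\max\{2v,\lceil(1-k/v)E\rceil\}$.
- **B:** from $(E,v)$ to $(E',v)$, where $E'=\lfloor(1+k/v)E\rfloor$.

They satisfy (2) because $v/(1-k/v)\le v+2k$ and $v/(1+k/v)\ge v-k$. Since $E\ge2v$, each step changes $E$ by at least $kE/(2v)$, except possibly the last A-step.

**Steep steps.** From $(E,v)$ with $E\ge4v$ we can pass to $(DE,v)$, for any positive integer $D$ with $(4D)^{2v}\le n^{1/10}$. The new pool has $2DE$ items of value $1/2$, and $T$ is a uniformly random subset of size $E$. A set worth more than $v$ contains $2v>v+k$ items. These all lie in $T$ with probability at least $((E-2v)/(2DE))^{2v}\ge(4D)^{-2v}$, which gives (1).

**The sequence of steps.** Let $c_1\le1/800$ be a sufficiently small constant, and put $c=c_1^2$ and $\eta=c_1\lambda/\sqrt k$. The bound on $k$ gives $\eta\ge\ln\lambda$. Also $\ln M=O(\ln\lambda)$ and $v/k=O(1+k/\lambda)$. Call $\ln(4K_t)$ the *cost* of layer $t$.

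We first use A-steps to go from $(M,M-v)$ to $(2v,v)$. There are $O((v/k)\ln\lambda)$ of them, with total cost $O((1+k/\lambda)\ln^2\lambda)=o(\lambda)+O(c_1^2\lambda)$. We then raise the target to at least $ve^\eta$, keeping the cap at $v$.

*Case $k\ge\lambda/1000$.* Use B-steps until $E\ge ve^\eta$. There are $O(k\eta/\lambda)$ of them, each of cost $O(\eta)=O(\sqrt\lambda)$. Their total cost is $O(k\eta^2/\lambda)=O(c_1^2\lambda)$.

*Case $k<\lambda/1000$.* Here $v=10k$. Use $O(1)$ B-steps to reach $4v\le E\le5v$. Then use $\lceil\sqrt k\,\rceil$ steep steps with $D=\lfloor n^{1/(400k)}\rfloor\ge n^{1/(800k)}$. These are allowed because $4^{20k}$ and $D^{20k}$ are both at most $n^{1/20}$. The final target is at least $vn^{1/(800\sqrt k)}\ge ve^\eta$. The new pools have size at most $10v\,n^{1/(200\sqrt k)}$, so their total cost is at most $\lambda/100+o(\lambda)$.

Layer 1 costs at most $\lambda/100+o(\lambda)$. Thus the blueprint is small in both cases if $c_1$ is small enough. The instance can be generated in polynomial time.

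**Conclusion.** For a no-instance, the blueprint is sound and $\varphi_h(O_h)=E_h\ge y_he^\eta$. With probability at least $0.9$, Lemma 1 bounds the welfare by $10e^{-\eta}W<e^{-\eta/2}W\le n^{-c/\sqrt k}W$.

For a yes-instance, give each agent of layer 1 a subset of her pool that meets every edge exactly once. Give the agents of the other layers their whole pools. Divide the tokens equally among the fillers, and give the leftover items to distinct fillers. An agent of layer $t$ has utility $E_t$. She values each bundle of layer $t+1$ at most $E_t$, and every other agent's bundle at most 1. The fillers envy nobody. So the allocation is envy-free, and layer $h$ alone has welfare $W$. ∎

The same construction gives a bound without any complexity assumption.

**Proposition 1.** *For all large $n$, there is an instance with an envy-free fractional allocation $x$ such that $u_i(x_i)=\Omega(\ln^3n/(\ln\ln n)^4)\,\mu_i$ for all $i$, but every EF1 allocation has an $o(1)$ fraction of the welfare of $x$.*

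*Proof.* Take $k=\lfloor c(\lambda/\ln\lambda)^2\rfloor$, $2v$ tokens per filler, and the no-instance formed by all four triples on four vertices. Define $x$ as in the yes-case above, except that each agent of layer 1 gets a third of every item of her pool. She has utility $M$, and an agent of layer 0 values her share at $|T|/3\le M$. So $x$ is envy-free, has welfare at least $W$, and gives each agent at least $2v\mu_i$, where $v=\Omega(\lambda^3/\ln^4\lambda)$. For some outcome of the construction, every EF1 allocation has welfare below $n^{-c/\sqrt k}W=o(W)$. ∎

The next proposition explains why we measure envy in units of the best item when competing with the best EF1 allocation.

**Proposition 2.** *Let $1\le k(n)\le\sqrt n$ be a polynomial-time computable integer. It is NP-hard to find an EF$k$ allocation whose welfare is at least $n^{-1/11}$ times that of the best EF1 allocation.*

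*Proof.* Take a graph with $\nu$ vertices and independence number $\alpha$. Put $n=\nu^{10}$ and $K=k\nu$. Each vertex is an agent with $K$ items of her own, which she values at 1. Each edge has $\nu K+1$ *prizes*, and each prize has two *watchers*, one for each endpoint. A watcher values her prize at $K$ and each item of her endpoint at 1. We scale the watchers' utilities so that their total is below 1. The remaining agents, at least $\nu K$ of them for large $\nu$, value nothing.

Given an independent set, give its members their items and give their watchers the prizes. Give each remaining prize to one of its watchers, and give the remaining items to distinct agents who value nothing. This is EF1, so the best EF1 welfare is at least $K\alpha$.

In an EF$k$ allocation, let $I$ be the set of vertices that hold more than $k$ of their own items. Every edge has a prize whose two watchers hold no vertex items. One of these watchers has utility zero, so her endpoint is not in $I$. Thus $I$ is independent, and the welfare is at most $K(|I|+2)$. A ratio of $n^{-1/11}$ would therefore approximate $\alpha$ within $3\nu^{10/11}$. This is NP-hard, since approximating $\alpha$ within $\nu^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman 2007). ∎

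## 5 The TRR Algorithm

We treat cardinal and ordinal fairness together. Write $u_i=\sum_{f\in F_i}\alpha_ff$, with all $\alpha_f>0$, in one of two ways:

- In the *cardinal version*, $F_i=\{u_i/\mu_i\}$.
- In the *ordinal version*, $F_i$ consists of the indicators of the nonempty sets $\{o:u_i(o)\ge\theta\}$ with $\theta>0$.

If $u_i\equiv0$, then $F_i$ is empty. In both versions, $F_i$ is a pointwise ordered chain of functions with values in $[0,1]$. For $b\ge0$ define

$$u_i^{[b]}(S)=\sum_{f\in F_i}\alpha_f\max\{0,f(S)-b\}.$$

This quantity is monotone in $S$ and nonincreasing in $b$. It equals $u_i(S)$ for $b=0$, vanishes when $|S|\le b$, and satisfies

$$u_i^{[b+b']}(S\cup S')\le u_i^{[b]}(S)+u_i^{[b']}(S').\tag{3}$$

Call $x$ *$\ell$-admissible* if $f(x_j)\le f(x_i)+\ell$ for all $i,j$ and $f\in F_i$. Call $p$ *$k$-fair* if $u_i(p(i))\ge u_i^{[k]}(p(j))$ for all $i,j$. In the cardinal version, these conditions say that the envy is at most $\ell$ and $k$ respectively. In the ordinal version, every NEF1 allocation is 1-admissible, and $k$-fair means EF$k$ for integer $k$.

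TRR randomly divides each agent's share into $P$ sequences of items, called *tracks*. Each agent has $q<P$ *turns*, and a turn holds a prefix of a track. The spare tracks prevent any prefix from being trimmed much. The parameters are integers $P>q\ge1$, $r\ge1$ and $g\ge0$, and rationals $\beta>1$ and $b\ge0$.

**Algorithm 1 (TRR).** *Input:* a fractional allocation $x$. *Output:* an allocation $p$.

1. Each item $o$ independently draws a *home* $j\in N$ with probability $x_j(o)$, one of the $P$ tracks of $j$ uniformly, and a *depth* in $\{0,\dots,r\}$ with $\Pr[\text{depth}\le d]=\beta^{2(d-r)}$.
2. Let $B_j$ be the set of items with home $j$. The *reserve* $C_j$ consists of $j$'s $g$ best items in $B_j$, or all of $B_j$ if it is smaller. Ties are broken by a fixed order. Remove the reserves from the tracks, and sort each track by increasing depth.
3. The *bid* of agent $i$ for a prefix $J$ is $u_i(J)$ if the track is hers, and $u_i^{[b]}(J)$ otherwise.
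4. Create turns $(i,t)$ for $i\in N$ and rounds $t=1,\dots,q$, each with *score* 0. A turn *wants* a prefix if its agent's bid strictly exceeds its score. Initially all tracks are *free*.
5. While some free track has a wanted prefix:
   - Let $J$ be the shortest prefix of this track that any turn wants.
   - Among the turns that want $J$, choose one from the earliest round.
   - This turn returns its old *piece*, if any, and frees that track. It takes $J$ as its new piece, occupying $J$'s track, and its score becomes its bid for $J$.
6. Give each agent her reserve and the pieces of her turns.
7. Allocate the remaining items by envy-cycle elimination. That is, repeatedly pass bundles along envy cycles and add an item to a bundle that nobody envies.

A turn's score increases whenever it moves, and there are at most $m$ nonempty prefixes. So the loop has at most $nqm$ iterations. Since scores never decrease, the following hold when it ends:

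- **(I1)** No turn wants a prefix of a free track.
- **(I2)** No turn wants a proper prefix of a piece.
- **(I3)** No turn wants a piece held by a turn of a later round.

Fairness does not depend on the random choices.

**Lemma 2.** *The output of TRR is $(qb+g+1)$-fair. If $b=g=0$, it is EF1.*

*Proof.* Consider agents $i$ and $j$ after Step 6. Let $J_1,\dots,J_q$ be the pieces of $j$, some possibly empty, and let $J_1^-$ be $J_1$ without its last item. By (I3), turn $(i,t)$ does not want $J_{t+1}$. By (I2), turn $(i,q)$ does not want $J_1^-$. Bids lie between $u_i^{[b]}$ and $u_i$, so (3) gives

$$u_i(p(i))\ge u_i^{[b]}(J_1^-)+\sum_{t=2}^qu_i^{[b]}(J_t)\ge u_i^{[qb]}(J_1^-\cup J_2\cup\dots\cup J_q).$$

The bundle $p(j)$ has at most $g+1$ further items, so both claims hold after Step 6. In Step 7 no utility decreases, bundles move intact, and an item is added only to an unenvied bundle. Both claims are therefore preserved. ∎

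For a track $H$, let $H[d]$ be its prefix consisting of the items of depth at most $d$. Call the random draw *good* if

$$f(H'[d])<f(H[d+1])+b\tag{4}$$

for every agent $i$, every $f\in F_i$, every track $H$ of $i$, every track $H'$ of another agent, and every $d<r$. The next lemma is the core of the analysis.

**Lemma 3.** *If the draw is good and $(P/q)^r>n$, then every agent $i$ has a track $H$ with $u_i(p(i))\ge u_i(C_i)+q\,u_i(H[0])$.*

*Proof.* Let $S_d$ be the set of agents each of whose tracks $H$ carries a piece contained in $H[d]$ when the loop ends. Clearly $S_d\subseteq S_{d+1}$.

Let $d<r$ and $j\in S_d$. Consider the piece $J$ on a track $H'$ of $j$, and suppose it is held by a turn of agent $i$. We claim that $i\in S_{d+1}$. This is clear if $i=j$.

Otherwise the turn's score is $u_i^{[b]}(J)>0$. Let $H$ be any track of $i$. By (4) and $J\subseteq H'[d]$, each $f\in F_i$ satisfies
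$$\max\{0,f(J)-b\}\le f(H[d+1]),$$
with strict inequality whenever the left side is positive. So the score is less than $u_i(H[d+1])$, and the turn wants $H[d+1]$. By (I1), $H$ carries a piece. By (I2), this piece is contained in $H[d+1]$. This proves the claim.

The $P|S_d|$ pieces on the tracks of $S_d$ are held by distinct turns, so $q|S_{d+1}|\ge P|S_d|$. Hence $n\ge|S_r|\ge(P/q)^r|S_0|$, which forces $S_0=\emptyset$.

Every agent $i$ therefore has a track $H$ that is free, or whose piece has $H[0]$ as a proper prefix. By (I1) or (I2), all $q$ turns of $i$ have score at least $u_i(H[0])$. Each piece is worth at least its score, and Step 7 does not lower her utility. ∎

We now bound the probability that the draw is not good. Put

$$\pi=\beta^{-2r}/P,\qquad\sigma=(\beta-1)^2\pi,\qquad\Gamma=n^2P^2r(1+1/\sigma).$$

Let $\mathcal E(s)$ be the event that all the inequalities (4) hold with $s$ in place of $b$, for the tracks *before* the reserves are removed. Removing the reserves lowers $f(H[d+1])$ by at most $g$, so $\mathcal E(b-g)$ implies that the draw is good.

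**Lemma 4.** *Let $x$ be $\ell$-admissible, and let $z_0\ge0$ be an integer with $f(x_i)\ge z_0$ for all $i$ and $f\in F_i$. Then $\mathcal E(s)$ fails with probability at most $\Gamma\beta^{(1+\ell)/P-s}e^{-\sigma z_0}$.*

*Proof.* Fix $i,H,H',d$ and an integer $z\ge z_0$. Among the $f\in F_i$ with $\lfloor f(x_i)\rfloor=z$, if there are any, let $f^-$ be the smallest and $f^+$ the largest. Put $Y=f^+(H'[d])$ and $Z=f^-(H[d+1])$. If the inequality fails for one of these $f$, then $Y-Z\ge s$.

Put $\pi_d=\beta^{2d}\pi$. Admissibility gives $\mathbb EY\le\pi_d(z+1+\ell)$, and we have $\mathbb EZ\ge\beta^2\pi_dz$. For $y\in[0,1]$, convexity gives
$$\beta^y\le1+(\beta-1)y\qquad\text{and}\qquad\beta^{-y}\le1-(\beta-1)y/\beta.$$
Items are independent, and each contributes to at most one of $Y$ and $Z$. Therefore

$$\mathbb E\beta^{Y-Z}\le\exp\big((\beta-1)(\mathbb EY-\mathbb EZ/\beta)\big)\le\exp\big((\beta-1)\pi_d(1+\ell)-(\beta-1)^2\pi_dz\big).$$

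Since $\pi\le\pi_d\le1/(\beta P)$ and $(\beta-1)/\beta\le\ln\beta$, this is at most $\beta^{(1+\ell)/P}e^{-\sigma z}$. Apply Markov's inequality. Then sum over the at most $n^2P^2r$ choices of $H,H',d$, and over $z$, using $\sum_{z\ge z_0}e^{-\sigma z}\le(1+1/\sigma)e^{-\sigma z_0}$. ∎

### Exact EF1 for Small Items

Below, $C$ denotes a sufficiently large absolute constant, and $\varepsilon\in(0,1/2)$ is rational. For near-optimal welfare we use

$$q=\lceil1/\varepsilon\rceil,\qquad P=q+1,\qquad r=\lceil2q\ln n\rceil,\qquad\beta=1+\varepsilon/r.\tag{5}$$

Then $(P/q)^r>n$ and $\beta^{2r+1}\le e^{3\varepsilon}$. It follows that

$$q\pi/\beta\ge1-4\varepsilon,\qquad1/\sigma=O(\varepsilon^{-5}\ln^2n),\qquad\ln\Gamma=O(\ln(n/\varepsilon)).\tag{6}$$

**Theorem 2.** *Let $\kappa=C\varepsilon^{-5}\ln^3(n/\varepsilon)$. Suppose a fractional allocation $x$ has envy at most 1, and $u_i(x_i)\ge\kappa\mu_i$ for all $i$. Then an EF1 allocation $p$ with $u_i(p(i))\ge(1-\varepsilon)u_i(x_i)$ for all $i$ can be found in expected time polynomial in the input size and $1/\varepsilon$.*

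*Proof.* Run the cardinal version with (5) and $b=g=0$. The output is EF1 by Lemma 2. By (6), we may assume $\kappa\ge1+(2/\sigma)\ln(8\Gamma)$. Lemma 4, with $\ell=1$, $s=0$ and $z_0=\lfloor\kappa\rfloor$, shows that the draw is good with probability at least $3/4$.

For a track $H$ of an agent with $\mu_i>0$, the variable $u_i(H[0])/\mu_i$ is a sum of independent terms in $[0,1]$. Its mean is $\pi u_i(x_i)/\mu_i\ge\pi\kappa$. The Chernoff bound gives

$$\Pr\big[u_i(H[0])<(1-\varepsilon)\pi u_i(x_i)\big]\le e^{-\varepsilon^2\pi\kappa/2}\le e^{-\sigma\kappa/2}\le\frac1{8\Gamma}.$$

There are $nP\le\Gamma$ tracks. By Lemma 3 and (6), with probability at least $1/2$ every agent gets at least $(1-\varepsilon)q\pi u_i(x_i)\ge(1-5\varepsilon)u_i(x_i)$. We repeat the algorithm until this happens. Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. ∎

By Proposition 1, the power $\ln^3n$ cannot be lowered.

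**Corollary 1.** *Suppose $u_i(O)/n\ge(\kappa+1)\mu_i$ for all $i$. For Borda utilities, it suffices that $m\ge2(\kappa+1)n$. Then in expected polynomial time one can find an EF1 allocation whose utilitarian welfare is at least $1-\varepsilon$ times the maximum over EF1 allocations. The same holds for egalitarian welfare.*

*Proof.* Maximize the objective over fractional allocations with envy at most 1. This is a linear program, and every EF1 allocation is feasible for it. Summing the envy constraints of agent $i$ gives $u_i(x_i)\ge u_i(O)/n-\mu_i\ge\kappa\mu_i$, so Theorem 2 applies. For Borda utilities, $u_i(O)/\mu_i=(m+1)/2$. ∎

### Arbitrary Item Values

We now drop the assumption that items are small. The discount $b$ absorbs random fluctuations, and the reserves protect agents whose utility is concentrated on a few items.

**Lemma 5.** *Let $x$ be $\ell$-admissible and $(P/q)^r>n$. Let $a\ge1$ be an integer, and suppose $g\ge qa$ and $b=(1+\ell)/P+a+g+2$. Then the output of TRR is $(\ell+q(a+g+3)+g+1)$-fair, and for every $i$,*

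$$\mathbb E\,u_i(p(i))\ge(1-2\Gamma\beta^{-a})\,\rho\,u_i(x_i),\qquad\text{where }\rho=\min\{1-qa/g,\ q\pi/\beta\}.$$

*Proof.* Fairness follows from Lemma 2. Fix $i$, and let $\tau=u_i(C_i)/g$. Every item of $B_i\setminus C_i$ is worth at most $\tau$ to $i$. Let $\mathcal A$ be the event that every track $H$ of $i$ satisfies

$$u_i(H[0])\ge(\pi/\beta)\,u_i(B_i\setminus C_i)-a\tau.$$

Condition on the homes of all items. If $\tau=0$, then $\mathcal A$ holds. Otherwise $Z=u_i(H[0])/\tau$ is a sum of independent terms in $[0,1]$, with mean $\pi u_i(B_i\setminus C_i)/\tau$. As in Lemma 4,
$$\mathbb E\beta^{-Z}\le\exp(-(\beta-1)\mathbb EZ/\beta)\le\beta^{-\mathbb EZ/\beta}.$$
Thus $\Pr[Z<\mathbb EZ/\beta-a]\le\beta^{-a}$. Whatever the homes are, $\mathcal A$ fails with probability at most $P\beta^{-a}\le\Gamma\beta^{-a}$.

If both $\mathcal A$ and $\mathcal E(b-g)$ hold, Lemma 3 gives

$$u_i(p(i))\ge(1-qa/g)\,u_i(C_i)+(q\pi/\beta)\,u_i(B_i\setminus C_i)\ge\rho\,u_i(B_i).$$

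Now condition only on $o\in B_i$, for an item with $x_i(o)>0$. Redrawing the placement of $o$ restores the unconditioned distribution, and changes each difference tested by $\mathcal E$ by at most 2. By Lemma 4 with $z_0=0$,

$$\Pr[\mathcal E(b-g)\text{ fails}\mid o\in B_i]\le\Pr[\mathcal E(b-g-2)\text{ fails}]\le\Gamma\beta^{-a}.$$

Consequently

$$\mathbb E\,u_i(p(i))\ge\rho\sum_ou_i(o)x_i(o)\Pr[\mathcal A\cap\mathcal E(b-g)\mid o\in B_i]\ge(1-2\Gamma\beta^{-a})\,\rho\,u_i(x_i).\qquad∎$$

**Theorem 3.** *Let $\ell\ge0$, and let $x$ be $\ell$-admissible in either version. A randomized polynomial-time algorithm always returns an $(\ell+k)$-fair allocation $p$, and for every agent $i$:*

*(a) if $1\le k\le\ln^2n$, then $\mathbb E\,u_i(p(i))\ge n^{-C/\sqrt k}\,u_i(x_i)$;*

*(b) if $k\ge C\varepsilon^{-5}\ln^2(n/\varepsilon)$, then $\mathbb E\,u_i(p(i))\ge(1-\varepsilon)\,u_i(x_i)$, and the running time is also polynomial in $1/\varepsilon$.*

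*Proof.* **For part (a)**, first suppose $k<20000$. Run ordinary round robin in a uniformly random order. The result is EF1, and hence 1-fair. An agent in position $t$ gets at least the value of her items of rank $t,t+n,t+2n,\dots$. Her expected utility is thus at least $u_i(O)/n$, which suffices for large $C$.

Otherwise, apply Lemma 5 with

$$a=\lfloor(k-4)/5\rfloor,\qquad q=1,\qquad g=2a,\qquad P=\lceil n^{1/\sqrt a}\rceil,\qquad r=\lfloor\sqrt a\rfloor+1,$$

and a rational $\beta\in[n^{12/a},n^{15/a}]$. Then $P^r>n$, and the output is $(\ell+5a+4)$-fair, hence $(\ell+k)$-fair.

Since $3600\le a\le\ln^2n$, we have
$$P\le n^{2/\sqrt a}\le n,\qquad\beta^{2r}\le n^{60/\sqrt a}\le n,\qquad r\le n,\qquad\beta-1\ge1/n.$$
So $1/\sigma\le n^4$ and $\Gamma\le n^{10}$, which gives $2\Gamma\beta^{-a}\le1/2$. Also $\rho=\beta^{-2r-1}/P=n^{-O(1/\sqrt k)}$. The factor $1/2$ is absorbed because $n^{1/\sqrt k}\ge e$.

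**For part (b)**, apply Lemma 5 with (5), $a=\lceil\ln(\Gamma/\varepsilon)/\ln\beta\rceil$ and $g=\lceil qa/\varepsilon\rceil$. By (5) and (6), $a=O(\varepsilon^{-2}\ln^2(n/\varepsilon))$. The fairness parameter therefore exceeds $\ell$ by $O(qg)=O(\varepsilon^{-5}\ln^2(n/\varepsilon))$. The utility ratio is at least $(1-2\varepsilon)(1-4\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/6$. ∎

**Corollary 2.** *Let $k$ be an integer as in part (a) or (b) of Theorem 3, and let $R$ be the corresponding ratio. In randomized polynomial time one can find:*

*(i) for any rational $\ell\ge0$, an allocation with envy at most $\ell+k$ whose expected welfare is at least $R$ times that of every fractional or integral allocation with envy at most $\ell$;*

*(ii) an EF$(k+1)$ allocation whose expected welfare is at least $R$ times that of every NEF1 allocation.*

*Proof.* Maximize welfare over the $\ell$-admissible fractional allocations by linear programming, and apply Theorem 3. Use the cardinal version for (i), and the ordinal version with $\ell=1$ for (ii). ∎

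With $\ell=1$, part (i) competes with the best EF1 allocation. Theorem 1 shows that its exponent has the best possible order in the stated range. This applies to guarantees in expectation as well: normalized welfare is at most $n$, so polynomially many runs reach half the expected value with high probability.

Part (ii) identifies an algorithmic advantage of NEF1. EF$k$ allocations with polylogarithmic $k$ can efficiently match the NEF1 optimum almost exactly. By Proposition 2, doing the same for the EF1 optimum is NP-hard.

## 6 Conclusions

For additive goods without capacities, the welfare attainable at any level of envy can be matched up to $\varepsilon$, in expectation and in polynomial time, by tolerating $O_\varepsilon(\log^2n)$ more units of envy. Unless NP $\subseteq$ BPP, the best ratio with $k$ extra units is $n^{-\Theta(1/\sqrt k)}$ for all $k\le c(\ln n/\ln\ln n)^2$. When items are polylogarithmically small, exact EF1 is attainable.

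Our thresholds leave gaps of powers of $\log\log n$, and we have not optimized the dependence on $\varepsilon$. The results do not cover chores or multiple copies. Appendix A shows that the rounding theorems fail if all bundles must have the same size. It would be interesting to know whether a small slack in the capacities restores them.

## A. Equal Bundle Sizes Force Polynomial Envy: Example

Let $h\ge4$ be a power of two, and let $U$ be a set of $h$ items. Agents 1 and 2 value each item of $U$ at 1 and value nothing else.

Index the columns of the Sylvester–Hadamard matrix by $U$. For each nonconstant row $\chi$, and for the negation of each such row, create $h+1$ *observers*. They value $o\in U$ at $(1+\chi(o))/2$. There are now $n=2h^2$ agents. Add $(n-2)h/2$ items that every observer values at $1/2$, and require every agent to receive exactly $h/2$ items. When computing welfare, scale the observers' utilities so that their total is below 1.

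Give agents 1 and 2 half of each item of $U$, and divide the other items equally among the observers. This fractional allocation has equal bundle sizes, is envy-free, and has welfare at least $h$.

Now take an allocation with equal bundle sizes and envy at most $k$, and let $B=p(1)\cap U$. By orthogonality, the sum of $\chi(B)^2$ over the nonconstant rows is $h|B|-|B|^2\ge h|B|/2$. So some signed row has $\chi(B)\ge\sqrt{|B|/2}$. One of its $h+1$ observers holds no item of $U$. She values her own bundle at $h/4$ and $p(1)$ at $h/4+\chi(B)/2$. Hence $|B|\le8k^2$.

The same bound holds for agent 2, so the welfare is at most $16k^2+1$. Keeping a constant fraction of the fractional welfare therefore requires $k=\Omega(n^{1/4})$.
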